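# A Maximum Principle for Inter-Event Times in Consensus of Single-Input Linear Agents under Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of inter-event times on network size is studied for model-based event-triggered consensus with thresholds $\beta\mathrm e^{-\lambda t}$. The known lower bounds vanish as the number of agents grows. For single-input linear agents that measure their errors in the Lyapunov norm of the controller, we prove a bound that depends only on the feedback gain, the largest in-degree, and the initial disagreement between neighbors. It is optimal up to an absolute constant. It holds on every directed graph with a spanning tree, provided that the gain is large relative to an explicit relaxation time of the graph. Some such condition is necessary: under the usual eigenvalue condition, inter-event times can be exponentially small in the number of agents. For any number of inputs, any norm, and short delays, a mixing-time condition on the gain gives the bound with a logarithmic loss.

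## I. Introduction

Event-triggered communication lets each agent in a network decide locally when to transmit. A protocol of this kind can be implemented only if consecutive transmissions are separated by a time that the hardware can meet. For large networks, it matters how this time changes as agents are added.

The simplest rule is to transmit when a local error reaches the threshold $\beta\mathrm e^{-\lambda t}$. It was analyzed for single integrators in [2]. Garcia, Cao, Wang, and Casbeer [1] treated general linear agents, directed graphs, and delays, and packet losses were considered in [3]. A survey is given in [4]. These papers obtain a positive minimum inter-event time when $\lambda$ is below the closed-loop rate $\hat\lambda$. They treat the errors as arbitrary bounded disturbances, and the resulting bounds on the transmission frequency of $N$ agents contain a factor $\sqrt N/(\hat\lambda-\lambda)$. The bound in [1] also depends on a Jordan basis of the Laplacian.

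Other guarantees have been obtained for single integrators by changing the protocol. Examples are hysteretic quantizers [5], ternary self-triggered controllers [6], and dynamic triggers with a designable inter-event time [7].

In the present paper we keep the threshold protocol and ask whether a large network can really force an agent to transmit faster than a small one with the same gain and degree. Theorem 1 shows that, up to an absolute constant, it cannot. The theorem assumes single-input agents, errors measured in the Lyapunov norm, and a graph that relaxes quickly compared with the threshold and the open-loop dynamics. Theorem 2 shows that $\lambda<\hat\lambda$ cannot replace the last assumption. Theorem 3 covers the full model of [1], including delays, at the cost of a logarithm.

The proof of Theorem 1 shows that short inter-event times obey a maximum principle and are themselves averaged by the network. Two classical ideas are used. One is the comparison of a solution with its own translate, as in order-preserving lattice dynamics [8]. The other is that order preservation and a conservation law make the positive part of a difference decrease [9]. Here the order argument is available only while an agent moves rapidly in one direction, and this turns out to be enough.

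Section II gives background and states the problem. Section III contains the main result and its converse. Delays are treated in Section IV, examples are given in Section V, and Section VI concludes.

## II. Preliminaries

*Notation.* We write $a_+=\max\{a,0\}$ and $\|v\|_P=(v^TPv)^{1/2}$. Matrix norms are induced norms. The vector of ones is $\mathbf 1$, and $1_{\{\cdot\}}$ is an indicator. An $N\times N$ matrix acts on stacked states by $(Lx)_i=\sum_jL_{ij}x_j$.

### A. Graph Theory

The graph $\mathcal G$ has $N\ge2$ agents and weights $a_{ij}\ge0$, where $a_{ij}>0$ if $i$ receives from $j$. Let $\mathcal L$ be its Laplacian and $\Delta=\max_i\sum_ja_{ij}$. Write
$$L=\mathcal L/\Delta=I-Q,$$
so that $Q$ is row-stochastic and $\|L\|_\infty\le2$.

Suppose that $\mathcal G$ has a spanning tree. The *roots* are the agents with directed paths to all others, and the remaining agents are *followers*. Roots receive only from roots. There is a unique probability vector $\pi$ with $\pi^TL=0$. It is positive exactly on the roots, and $\pi_{\min}$ denotes its least positive entry.

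Let $\gamma>0$ be the largest constant such that
$$\tfrac12\sum_{i,j}\pi_iQ_{ij}(f_i-f_j)^2\ge\gamma\operatorname{Var}_\pi f\qquad\text{for all }f\in\mathbb R^N.$$
Let $L_f$ be the follower block of $L$ and $H=\|L_f^{-1}\|_\infty$. The Neumann series gives $L_f^{-1}\ge I$ entrywise. Define the relaxation time
$$T_{\mathcal G}=\gamma^{-1}\ln(2/\pi_{\min})+H\ln(2NH).\tag{1}$$
The first term is omitted if there is one root, and the second if there are no followers. Since $\gamma\le2$ and $H\ge1$, we have $T_{\mathcal G}\ge\ln2$.

Let $\kappa(t)$ be the largest total variation distance between two rows of $\mathrm e^{-Lt}$. The mixing time $t_{\rm mix}$ is the first time at which $\kappa=1/4$. The function $\kappa$ is submultiplicative [10], so $\kappa(t)\le4^{1-t/t_{\rm mix}}$. Also $\kappa(t)\ge2\mathrm e^{-t}-1$, so $t_{\rm mix}\ge0.4$.

### B. Problem Statement

The protocol of [1] is
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=-cB^TP\sum_ja_{ij}(y_i-y_j),\qquad\dot y_i=Ay_i,\tag{2}$$
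with $x_i\in\mathbb R^n$ and $c>0$. Agent $i$ transmits, and its model $y_i$ is reset to $x_i$, at $t=0$ and whenever
$$\|y_i(t)-x_i(t)\|_\star=h(t):=\beta\mathrm e^{-\lambda t}.\tag{3}$$
Its event times are denoted by $t_{k_i}$, and all signals are right-continuous. The pair $(A,B)$ is controllable, and $P>0$ satisfies
$$PA+A^TP-2PBB^TP+2\alpha P<0,\qquad0\le\lambda<\alpha.\tag{4}$$

In [1] the norm $\|\cdot\|_\star$ is Euclidean. Theorem 1 uses $\|\cdot\|_P$, which is Euclidean in the coordinates $P^{1/2}x_i$. For scalar agents the two differ only by a rescaling of $\beta$.

Define
$$\omega=c\Delta\|B^TPB\|,\qquad R=\frac1\beta\max_i\|(Lx(0))_i\|_P,$$
$$\chi=\frac{\|A\|_P}{\alpha-\lambda},\qquad\Lambda=(1+\chi)\|A+\lambda I\|_P.$$
Thus $\omega$ is the rate of the local feedback loop, and $R$ is the initial local disagreement in units of the threshold. We ask whether inter-event times can be bounded below in terms of $\omega$ and $R$ alone.

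By *single integrators* we mean the scalar system $\dot x=-\mathcal Ly$. It is obtained from $A=0$, $B=1$, $cP=1$, and $P>\alpha>\lambda$. In this case $\omega=\Delta$ and $\Lambda=\lambda$.

## III. Inter-Event Times with Directed Graphs

We first normalize the system. Choose coordinates in which $P=I$ and $BB^T=\|B^TB\|G$, where
$$G=\operatorname{diag}(b_1,\dots,b_m,0,\dots,0),\qquad1=b_1\ge\dots\ge b_m>0.$$
In all proofs, time is measured in units of $1/\omega$. Put $\tilde A=(A+\lambda I)/\omega$ and $\mu=\Lambda/\omega$, so that $\|\tilde A\|=\mu/(1+\chi)$. Define
$$\eta=(x-y)/h,\qquad z=-Ly/h,\qquad\xi=-Lx/h=z-L\eta.$$
Between events,
$$\dot\eta_i=\tilde A\eta_i+Gz_i,\qquad\dot z_i=\tilde Az_i.\tag{5}$$
An event of agent $j$ at time $t$ resets $\eta_j$ to zero and adds $-L_{ij}\eta_j(t^-)$ to each $z_i$. The variable $\xi$ is continuous, and
$$\dot\xi_i=\tilde A\xi_i-G(L\xi)_i-G(L^2\eta)_i.\tag{6}$$

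Split $\xi_i$ into its first $m$ coordinates $\xi_i'$ and its remaining coordinates $\zeta_i$. The lower right block of (4) gives $A_{22}+A_{22}^T\le-2\alpha I$. Hence, almost everywhere,
$$\frac d{dt}\|\zeta_i\|\le-\frac{\alpha-\lambda}{\omega}\big(\|\zeta_i\|-\chi\|\xi_i'\|\big).\tag{7}$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume that $\mathcal G$ has a spanning tree, that $B$ has one column, and that $\|\cdot\|_\star=\|\cdot\|_P$. If*
$$\omega\ge C_0\Lambda T_{\mathcal G},\tag{8}$$
*then every solution of (2)–(4) exists for all time, and every agent satisfies*
$$t_{k_i+1}-t_{k_i}\ge\frac1{4\omega\max\{R,C_0\}}.\tag{9}$$
*After a finite time, all inter-event times are at least $1/(4C_0\omega)$. If $\lambda>0$, the agents reach consensus and $\mathrm e^{\lambda t}\|x_i-x_j\|$ is bounded.*

The proof uses two lemmas. Let $w_i$ be the first coordinate of $z_i$, which is the normalized input of agent $i$. Call the state *$\Omega$-admissible* if
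$$|w_i|\le\Omega,\qquad\|\zeta_i\|\le4(1+\chi)\Omega\qquad\text{for all }i.$$
In the lemmas, all constants in $O(\cdot)$ are absolute, and $\Omega_0$ is chosen large relative to them. Both lemmas may be applied to the roots alone, since the roots form a closed network.

**Lemma 1 (maximum principle).** *There are absolute constants $K,\Omega_0\ge1$ with the following property. Let $\Omega\ge\Omega_0$, $T\ge1$, and $K\mu T\le1/100$. If the state is $\Omega$-admissible at $t_0$, then the solution exists on $[t_0,t_0+T]$ and satisfies*
$$|w_i(t)|\le\mathrm e^{K\mu(t-t_0)}\Omega+O(1)\le1.2\,\Omega.\tag{10}$$
*No connectivity assumption is needed.*

*Proof.* Let $t_0=0$. It suffices to prove (10) up to and including the first time at which some $|w_i|\ge3\Omega/2$, because (10) then excludes such a time. Jumps of $w_i$ are at most $2$, so $|w_i|\le2\Omega$ on this interval.

*Local estimates.* By (7), the bound on $\zeta_i$ persists, and so $\|z_i\|\le7(1+\chi)\Omega$. Between events, (5) gives $|\dot w_i|\le7\mu\Omega$ and $\|\dot\eta_i\|\le3\Omega$. The events of each agent are therefore at least $1/(3\Omega)$ apart. Since $\|L\|_\infty\le2$, we obtain:

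(F1) On an interval of length $O(1/\Omega)$, each agent has $O(1)$ events and each $w_i$ varies by $O(1)$.

Let $\nu_i(t)$ count the events of agent $i$, and define its *phase* $\theta_i=\nu_i+\|\eta_i\|$. The phase is Lipschitz, and $\nu_i=\lfloor\theta_i\rfloor$. The *size* of an event is the first coordinate of $\eta_i(t^-)$, which lies in $[-1,1]$.

Call agent $i$ *fast* at a time $t\ge30/\Omega$ if $w_i(t)\ge\Omega/4$. By (F1), the first coordinate of $\eta_i$ then increases at rate at least $\Omega/5$ between events on $[t-30/\Omega,t]$. An event thus occurs in the first third of this interval. From then on, if the latest event occurred $a$ time units ago, the first coordinate is at least $\Omega a/5$, while the other coordinates have norm at most $\mu a$. So $\eta_i/\|\eta_i\|$ is within $O(\mu/\Omega)$ of the first basis vector. Together with (5), this gives:

(F2) If $i$ is fast at $t$, then on $(t-20/\Omega,t]$ we have $\dot\theta_i=w_i+O(\mu)$, and the events of $i$ have size $1+O(\mu/\Omega)$.

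*Periods.* Introduce the clock
$$r=\int_0^t\mathrm e^{K\mu t'}dt',\qquad\phi=\frac{dr}{dt}=1+K\mu r\in[1,1.02].$$
From now on, all signals are functions of $r$. We consider $r\ge r_0:=40/\Omega$ and window lengths
$$s\in\mathcal I:=[1/(2\Omega),\bar s],\qquad\bar s=3/(2\Omega).$$

The *period* of a fast agent is the number $g>0$ for which $\theta_i(r)-\theta_i(r-g)=1$. By (F1) and (F2),
$$1/g=w_i/\phi+O(1).\tag{11}$$
Let $g_i(r)$ be the smaller of the period and $\bar s$, and set $g_i=\bar s$ if $i$ is not fast. Then $g_i=\bar s$ whenever $w_i\le\Omega/2$, so $g_i$ is continuous.

Let $M_i(r,s)$ count the events of agent $i$ in $(r-s,r]$ that have positive size. For $s\in\mathcal I$,
$$\begin{aligned}s\le g_i(r)&\ \Longrightarrow\ M_i(r,s)\le1,\\ g_i(r)\le s\ \text{ and }\ g_i(r)<\bar s&\ \Longrightarrow\ M_i(r,s)\ge1.\end{aligned}\tag{12}$$
For a fast agent, this follows from $M_i=\lfloor\theta_i(r)\rfloor-\lfloor\theta_i(r-s)\rfloor$. It remains to note that an agent with $M_i\ge2$ is fast. Two events in the window force $|w_i|\ge1/\bar s-\mu$ somewhere in it. By (F1), $|w_i|\ge\Omega/2$ with constant sign throughout the window. This sign is positive, because the later event has positive size.

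*Comparison with a translate.* Let $i$ be fast. The jump rule for $z$, the bound on $\dot w_i$, and (F2) give
$$w_i(r)-w_i(r-s)\le\sum_jQ_{ij}M_j-M_i+O(\mu).$$
By (F2) again, for almost every $r$,
$$\partial_r[\theta_i(r)-\theta_i(r-s)]=\frac{w_i(r)-w_i(r-s)}{\phi(r)}-\frac{K\mu s\,w_i(r-s)}{\phi(r)\phi(r-s)}+O(\mu).$$
The two $O(\mu)$ terms have constants independent of $K$, and $s\,w_i(r-s)\ge1/10$. We fix $K$ large enough to absorb them and obtain
$$\partial_r[\theta_i(r)-\theta_i(r-s)]\le\frac1\phi\Big(\sum_jQ_{ij}M_j(r,s)-M_i(r,s)\Big).\tag{13}$$

By (F1) and (11), there is an absolute constant $C_1$ such that $g_i(r_0)>s_0:=1/(\Omega+C_1)$ for all $i$. Suppose that $r^*$ is the first time at which some $g_i$ equals $s_0$. Up to $r^*$, (12) gives $M_j(r,s_0)\le1$ for every $j$.

The phase $\theta_i$ increases by exactly one on $[r^*-s_0,r^*]$, so $i$ has an event in $[r^*-s_0,r^*)$. Hence $M_i(r,s_0)\ge1$ for $r$ slightly below $r^*$. By (13), the difference $\theta_i(r)-\theta_i(r-s_0)$ is nonincreasing there. But this difference is less than one before $r^*$ and equals one at $r^*$, a contradiction.

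Thus $g_i>s_0$ throughout, and (11) gives $w_i\le\phi\Omega+O(1)$. For $r\le r_0$, the same bound follows from (F1). Replacing $(x,y)$ by $(-x,-y)$ bounds $-w_i$. $\square$

Lemma 1 allows slow growth when $\mu>0$. The next lemma shows that the network removes this growth.

**Lemma 2 (contraction).** *There is an absolute constant $C_2\ge2$ such that the following holds under the hypotheses of Lemma 1, if $\mathcal G$ has a spanning tree and $T\ge C_2T_{\mathcal G}$.*

*(a) Every root satisfies $|w_i(t_0+T)|\le3\Omega/4$.*

*(b) If all roots satisfy $|w_i|\le\Omega/2$ on $[t_0,t_0+T]$, then every follower satisfies $|w_i(t_0+T)|\le3\Omega/4$.*

*Proof.* We keep the preceding notation and put $f_i=\bar s-g_i\ge0$. By symmetry, it suffices to bound $w_i$ from above.

*Weights.* We choose a set $S$ outside which $f$ vanishes and a probability vector $p$ supported on $S$. With $q=L^Tp$ and $\|f\|_p^2=\sum_ip_if_i^2$, they will satisfy $0\le q_j\le p_j$ on $S$ and
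$$\mathcal E(f):=\sum_{i,j}p_iQ_{ij}(f_i-f_j)^2+\sum_{j\in S}q_jf_j^2\ge\gamma'\|f\|_p^2.\tag{14}$$

In case (a), a single root has $w_i\equiv0$, so assume that there are several. Delete the followers, let $S$ be the set of roots, and take $p=\pi$, so that $q=0$. We have $\pi^Tw=0$ and $w_i\ge-1.2\Omega$, while $w_i>\Omega/2$ wherever $f_i>0$. The support of $f$ therefore has $\pi$-measure at most $3/4$. By the Cauchy–Schwarz inequality, $\operatorname{Var}_\pi f\ge\|f\|_\pi^2/4$. Thus (14) holds with $\gamma'=\gamma/2$.

In case (b), let $S$ be the set of followers and let $p$ be the normalization of
$$\tilde p^T=\mathbf 1^T\sum_{k\ge0}(2H)^{-k}L_f^{-k-1}.$$
The entries of $\tilde p$ are at least one, their sum is at most $2NH$, and $\tilde p^TL_f\ge\tilde p^T/(2H)$. Thus (14) holds with $\gamma'=1/(2H)$.

In both cases,
$$\ln(2/p_i)=O(\gamma'T_{\mathcal G})\qquad\text{for }i\in S.\tag{15}$$

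*A decreasing functional.* Let $U_i(r,s)=\theta_i(r)-\theta_i(r-s)-1$ if $s>g_i(r)$, and let $U_i=0$ otherwise. This function is Lipschitz in $r$. When $g_i<\bar s$, the slope of $\theta_i$ on the window lies in $[\Omega/2,2\Omega]$, so
$$\tfrac12\Omega(s-g_i)_+\le U_i\le2\Omega(s-g_i)_+.\tag{16}$$
Hence $W(r)=\sum_ip_i\int_{\mathcal I}U_i(r,s)\,ds$ satisfies
$$\tfrac14\Omega\|f\|_p^2\le W\le\Omega\|f\|_p^2.\tag{17}$$

Put $E_j=(M_j-1)_+$, so that $M_j-1=E_j-1_{\{M_j=0\}}$. Define $\rho_i$ almost everywhere by
$$\partial_rU_i=\frac1\phi\Big(1_{\{U_i>0\}}\sum_jQ_{ij}E_j-E_i\Big)-\rho_i.\tag{18}$$
On the set $\{U_i=0\}$, we have $E_i=0$ by (12) and $\partial_rU_i=0$ almost everywhere. On its complement, (13) applies and $M_i\ge1$. Therefore
$$\rho_i\ge\frac1\phi1_{\{U_i>0\}}\sum_jQ_{ij}1_{\{M_j=0\}}\ge0.\tag{19}$$
Since $E_j=0$ outside $S$, summing (18) gives
$$-\frac{dW}{dr}=\int_{\mathcal I}\Big[\frac1\phi\sum_{i,j}p_iQ_{ij}1_{\{U_i=0\}}E_j+\frac1\phi\sum_{j\in S}q_jE_j+\sum_ip_i\rho_i\Big]ds.\tag{20}$$
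All three terms are nonnegative.

*Decrease over one window.* Fix an interval $J=[r_1-\bar s,r_1]$, and let $D$ be the decrease of $W$ over $J$. Let $[g_i^-,g_i^+]$ be the range of $g_i$ on $J$, and let $o_i=g_i^+-g_i^-$. Let $\delta_{ij}$ be the distance between the ranges of $g_i$ and $g_j$. We claim that, for $s\in\mathcal I$,
$$\int_JE_j\,dr\ge(s-g_j^+)_+,\qquad\int_J1_{\{M_j=0\}}\,dr\ge(g_j^--s)_+,\tag{21}$$
$$\int_JE_j\,dr=O\big((s-g_j^-)_+\big).\tag{22}$$

Since $M_j$ is an increment of a counting function, for all $s,s'\in\mathcal I$ we have
$$\int_{r_1-s'}^{r_1}M_j(r,s)\,dr=\int_{r_1-s}^{r_1}M_j(r,s')\,dr.$$
If $s>g_j^+$, take $s'=g_j^+$. By (12), the right side is at least $s$, so the integral of $M_j(r,s)-1$ over $[r_1-s',r_1]$ is at least $s-s'$. If $s<g_j^-$, take $s'=g_j^-$. The right side is then at most $s$, so the integral of $1-M_j(r,s)$ is at least $s'-s$. This proves (21).

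For (22), note that $E_j=0$ if $s\le g_j^-$. Otherwise, (12) shows that $E_j$ is at most the number of events in $(r-s,r-g_j^-]$. Each of the $O(1)$ relevant events is counted on a set of $r$ of length at most $s-g_j^-$.

Now use (21) in (20). For $g_j^+<s<g_i^-$, we have $U_i=0$ on $J$ and use the first term. For $g_i^+<s<g_j^-$, we have $U_i>0$ on $J$ and use the third term together with (19). The second term is used for all $s>g_j^+$. Integration in $s$ gives
$$\sum_{i,j}p_iQ_{ij}\delta_{ij}^2+\sum_{j\in S}q_j(\bar s-g_j^+)^2\le4D.\tag{23}$$

Next we bound the oscillations $o_i$. For $g_i^-<s<g_i^+$, the function $U_i(\cdot,s)$ vanishes somewhere in $J$. By (16), it is at least $\Omega(s-g_i^-)/2$ somewhere else in $J$. Using (18), (22), and $(s-g_j^-)_+\le\delta_{ij}+o_i+o_j$, we get
$$\tfrac12\Omega(s-g_i^-)\le\int_J|\partial_rU_i|\,dr\le O(1)\sum_jQ_{ij}(\delta_{ij}+o_i+o_j)+\int_J\rho_i\,dr.$$
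Integrate over $s\in(g_i^-,g_i^+)$ and sum with weights $p_i$. Since $q_j\ge0$ on $S$ and $o_j=0$ outside $S$, we have $\sum_{i,j}p_iQ_{ij}o_j^2\le\|o\|_p^2$. Young's inequality, (20), and (23) then yield
$$\tfrac14\Omega\|o\|_p^2=O(\|o\|_p^2+D).$$
For $\Omega_0$ large, this implies $\|o\|_p^2\le D$.

*Conclusion.* On $J$ we have $|f_i-f_j|\le\delta_{ij}+o_i+o_j$ and $f_j\le\bar s-g_j^++o_j$. Hence $\mathcal E(f)=O(D)$. By (14) and (17), there is an absolute constant $\epsilon>0$ such that
$$W(r_1)\le(1-\epsilon\gamma'/\Omega)\,W(r_1-\bar s).$$
At least $\Omega T/2$ consecutive windows fit between $r_0$ and the final time. At that time, (17) gives
$$f_i^2\le4\bar s^2p_i^{-1}\mathrm e^{-\epsilon\gamma'T/2}\qquad\text{for }i\in S.$$
By (15), a large enough $C_2$ ensures that $f_i\le0.1/\Omega$. Then $g_i\ge1.4/\Omega$, and (11) gives $w_i\le1.02\,\Omega/1.4+O(1)\le3\Omega/4$. $\square$

*Proof of Theorem 1.* Let $T=C_2T_{\mathcal G}$ and $C_0=\max\{\Omega_0,100KC_2\}$. Then (8) implies $K\mu T\le1/100$. The initial state is $\Omega_1$-admissible for $\Omega_1=\max\{R,C_0\}$.

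Apply Lemmas 1 and 2(a) to the roots on successive intervals of length $T$. Together with (7), they show that admissibility holds at the end of each interval. The roots therefore satisfy $|w_i|\le1.2\Omega_1$ for all time.

Now apply Lemmas 1 and 2(b) to the whole network with $\Omega=3\Omega_1$. This gives $|w_i|\le3.6\Omega_1$ for all agents and all times. Hence $\|\dot\eta_i\|\le4\Omega_1$ between events, which proves (9). The variable $\xi$ is bounded and $\ker L=\operatorname{span}\mathbf 1$, so the consensus statement follows.

Finally, whenever this iteration runs with a value $\Omega$, (7) gives $\limsup\|\zeta_i\|\le\chi(1.2\Omega+2)$. At the end of some interval the state is therefore $(3\Omega/4)$-admissible, and the iteration can be restarted with a smaller value. After finitely many restarts the roots are $C_0$-admissible. After finitely many more, the whole network is $3C_0$-admissible. This proves the eventual bound. $\square$

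*Remark 1.* For an undirected graph with algebraic connectivity $\lambda_2$, condition (8) reads
$$c\lambda_2B^TPB\ge C_0\Lambda\ln(2N).$$
Up to a constant depending on the agents and on $\lambda$, this is the condition $c\lambda_2\ge1$ of [1] with one extra logarithm. As in [1], the required gain depends on the graph. The theorem says that the graph has no further effect on the guaranteed inter-event time.

*Remark 2.* For single integrators with a constant threshold, $\mu=0$ and Lemma 1 holds for every $T$. On every weighted directed graph, all inter-event times are then at least $1/(\Delta(R+C))$, where $C$ is an absolute constant.

We now show that an eigenvalue condition cannot replace (8).

**Theorem 2.** *Consider single integrators with $\lambda>0$.*

*(a) Let $\mathcal G$ have a spanning tree. Suppose that there are constants $C,C'>0$ such that, for every initial state, all inter-event times are at least $1/(\omega(CR+C'))$. Then*
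$$\lambda t_{\rm mix}\le\omega\ln(8C).$$

*(b) Let $\mathcal G$ be the path $1\to2\to\dots\to N$ with unit weights, and let $\lambda<1$. Take $x_1(0)=0$ and $x_i(0)=\beta$ for $i\ge2$, so that $R=1$. Then the infimum $\tau$ of the inter-event times satisfies*
$$1+\frac1{\lambda\tau}\ge\frac\lambda3\Big(1-\frac\lambda3\Big)^{1-N}.$$

*Proof.* (a) Take an indicator vector that attains $\kappa(t_{\rm mix})$, subtract its $\pi$-mean, and rescale. This gives a vector $v$ with
$$\pi^Tv=0,\qquad\|v\|_\infty=1,\qquad\|\mathrm e^{-Lt_{\rm mix}}v\|_\infty\ge1/8.$$
Since $v$ is in the range of $L$, we can choose $\xi(0)=Rv$. By (6), the difference $w(t)-R\mathrm e^{\mu t}\mathrm e^{-Lt}v$ is bounded on bounded time intervals, uniformly in $R$.

Suppose that $\mathrm e^{\mu t_{\rm mix}}>8C$. Then there are an agent $i$, a number $\epsilon>0$, and a fixed interval around $t_{\rm mix}$ on which $w_i$ has constant sign and $|w_i|\ge(C+\epsilon)R$ for all large $R$. By (5), this agent has an inter-event time of at most $1/((C+\epsilon)R-\mu)$. For large $R$, this contradicts the hypothesis.

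(b) Here $\omega=1$, and we may assume that $\tau>0$. The followers form a stable linear system with vanishing inputs, so $y_i\to0$. Summing the future jumps of $y_i$ gives
$$|y_i(t)|\le\frac{h(t)}{1-\mathrm e^{-\lambda\tau}}\le h(t)\Big(1+\frac1{\lambda\tau}\Big).$$
Let $Y_i=\int_0^\infty\mathrm e^{\lambda t/3}y_i\,dt$. Then $Y_1=0$ and $Y_N\le\frac{3\beta}{2\lambda}\big(1+\frac1{\lambda\tau}\big)$.

Multiply $\dot x_i=y_{i-1}-y_i$ by $\mathrm e^{\lambda t/3}$ and integrate by parts. Since $|x_i-y_i|\le h$, we obtain
$$(1-\lambda/3)Y_i\ge Y_{i-1}+\beta/2.$$
Thus $Y_N\ge\frac\beta2(1-\lambda/3)^{1-N}$, and the claim follows. $\square$

*Remark 3.* All nonzero Laplacian eigenvalues of the path equal one. The system in (b) therefore satisfies the hypotheses of [1, Theorem 1] for every $N$, yet its minimum inter-event time is exponentially small. The effect resembles string instability in vehicle platoons [11].

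## IV. Inter-Event Times with Directed Graphs and Communication Delays

We now allow any number of inputs, any norm in (3), and a constant delay $d\ge0$. As in [1], the control input is computed from the delayed models
$$y_i^d(t)=\mathrm e^{Ad}y_i(t-d),\qquad t\ge d,$$
while events are still generated by (3). For $t<d$ we set $y_i^d(t)=\mathrm e^{At}x_i(0)$. The maximum principle is not available in this generality, so we use the smoothing property of $\mathrm e^{-Lt}$.

**Theorem 3.** *Assume that $\mathcal G$ has a spanning tree and that (4) holds. Put $\ell=\ln(\mathrm e+t_{\rm mix})$. There is a constant $C_3$, depending only on $B$, $P$, and $\|\cdot\|_\star$, such that if*
$$\omega\ge C_3\Lambda t_{\rm mix},\qquad d\le\frac1{C_3\omega\ell},$$
*then every solution exists for all time, $\mathrm e^{\lambda t}\|x_i-x_j\|$ is bounded, and*
$$t_{k_i+1}-t_{k_i}\ge\frac1{C_3\omega(R+\ell)}.$$

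*Proof.* We begin with a standard Poisson estimate. Write $\mathrm e^{-Lt}=\sum_k\psi_k(t)Q^k$, where $\psi_k=\mathrm e^{-t}t^k/k!$. Since $\ddot\psi_k=\psi_k[(k-t)^2-k]/t^2$, we have
$$\|L^2\mathrm e^{-Lt}\|_\infty\le\min\{4,2/t\}.$$
If $v$ is in the range of $L$, then $\pi^Tv=0$, and so $\|\mathrm e^{-Lt}v\|_\infty\le2\kappa(t)\|v\|_\infty$. Splitting $t$ in half gives $\|L^2\mathrm e^{-Lt}\|_\infty\le8\kappa(t/2)\min\{1,1/t\}$. Therefore
$$\int_0^\infty\kappa\,dt=O(t_{\rm mix}),\qquad\int_0^\infty\|L^2\mathrm e^{-Lt}\|_\infty\,dt=O(\ell).\tag{24}$$

Put $\eta^d=(x-y^d)/h$ and redefine $z=-Ly^d/h=\xi+L\eta^d$. The equation for $\eta$ in (5) and inequality (7) are unchanged. Equation (6) holds with $\eta^d$ in place of $\eta$.

On any compact interval of existence starting at zero, let $X$, $Y$, and $Z$ be the suprema over time and agents of $\|\xi_i'\|$, $\|\eta_i^d\|$, and $\|Gz_i\|$. Below, $C$ denotes constants depending only on $B$, $P$, and $\|\cdot\|_\star$.

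By (7), we have $\|\tilde A\xi_i\|\le\mu(R+X)$. Each coordinate of $\tilde A\xi$, viewed as a vector over the agents, lies in the range of $L$. Variation of constants in the first $m$ coordinates of (6), together with (24), gives
$$X\le C\big[R+\mu t_{\rm mix}(R+X)+\ell Y\big],\qquad Z\le X+2Y.$$
For $C_3$ large, it follows that $X+Z\le C(R+\ell Y)$.

With $d'=\min\{t,\omega d\}$, the definition of the delayed model gives
$$\eta_i^d(t)=\mathrm e^{\tilde Ad'}\eta_i(t-d')+\int_{t-d'}^t\mathrm e^{\tilde A(t-s)}Gz_i(s)\,ds.$$
For $C_3$ large we have $\mu\le1$ and $d'\le1$, so $Y\le C(1+\omega dZ)$. Since $\omega d\ell\le1/C_3$, we conclude that $X+Z\le C(R+\ell)$.

Thus $\|\dot\eta_i\|\le C(R+\ell)$ between events. This gives the inter-event bound and global existence. By (7), $\xi$ is bounded, which gives the bound on $x_i-x_j$. $\square$

*Remark 4.* Unlike the delay bound in [1], this one does not depend on the initial state. For single integrators, Theorem 2(a) shows that the gain condition is necessary, up to a constant, for any bound of this form with a graph-independent coefficient of $R$.

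## V. Example

Consider single integrators on the complete bipartite graph $K_{\Delta,\Delta}$, with the two sides starting at opposite values. By symmetry, all agents transmit together. If $|w_i|=v>0$ just after an event, the next event occurs after a time $s/\omega$, where $vs=\mathrm e^{-\mu s}$. The new value of $v$ is $|1/s-2|$.

The first inter-event time is therefore at most $1/(\omega R)$. Moreover, the equation $2s=1+\mathrm e^{-\mu s}$ has a root in $(1/2,1]$. This root gives a solution that transmits forever with period at most $1/\omega$. Both bounds in Theorem 1 are thus optimal up to an absolute constant.

The table lists three families of unit-weight graphs, again with single integrators. It gives the order of the threshold rate $\lambda$ up to which (9) is guaranteed, and the order above which (9) must fail. The entries use the standard gaps and mixing times of these graphs [10].

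| Graph | Guaranteed (Theorem 1) | Fails above (Theorem 2) |
|---|---|---|
| Bounded-degree expander | $1/\ln N$ | $1/\ln N$ |
| Directed path | $1/(N\ln N)$ | $1/N$ |
| Undirected ring | $1/(N^2\ln N)$ | $1/N^2$ |

On the ring, the inter-event time certified in [1] for late events is $O(N^{-5/2})$. In the guaranteed range, Theorem 1 replaces it by a positive constant. The constants here have not been optimized, and no numerical improvement is claimed for small networks.

## VI. Conclusions

Inter-event times in threshold-triggered consensus were shown to obey a maximum principle, for single-input agents that trigger in the Lyapunov norm. Under a relaxation-time condition on the gain, this gives an order-optimal bound with no further dependence on the size of the directed graph. An eigenvalue condition alone permits exponentially small inter-event times. For general agents with short delays, a mixing-time condition gives the bound with a logarithmic loss. It remains open whether that logarithm is needed, and whether $T_{\mathcal G}$ can be replaced by $t_{\rm mix}$ in Theorem 1.
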